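# Sharp Approximation Limits of Short-Range Neural Network States for Topological Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-range restricted Boltzmann machines (RBMs) obey an entanglement area law and represent the toric code exactly. Deng, Li and Das Sarma suggested that, given enough hidden neurons, they might represent every gapped ground state. We determine how accurately they can approximate the ground states of two-dimensional string-net models. Suppose that the anyons are not those of an untwisted finite-group gauge theory, as in the double-semion, doubled Ising and doubled Fibonacci models. We prove that on an $L\times L$ torus every RBM state of range $R\le cL$ has excess energy $\Omega(L^2/R^2)$ and ground-space fidelity $e^{-\Omega(L^2/R^2)}$. The constants depend only on the model. The bounds allow arbitrary complex weights, any number of hidden neurons and ancillas, and any further unitary of range $R$. Both bounds are sharp up to constants, and for twisted gauge theories they are attained without the further unitary. We also show that constant fidelity requires $\Omega(L^2/R^2)$ additional long-range neurons when $L/R$ is large, provided that these neurons stay bounded away from their zeros.

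## I. INTRODUCTION

A variational family is useful only if its error falls quickly as its resources grow. For the RBM states of Carleo and Troyer [1], one natural resource is the range $R$ of the connections. Deng, Li and Das Sarma [2] proved an area law for finite $R$, whatever the number of hidden neurons. They also found that the toric code needs only $R=1$ [3]. This led them to ask whether short-range RBMs capture all gapped ground states, or all tensor-network states of small bond dimension.

Several obstructions have been found since. The AKLT state has no exact short-range representation in its usual basis [4,5], although it can be approximately disentangled by a local circuit. Gao and Duan [6] gave a gapped ground state with no efficient RBM, under complexity assumptions. Walsh-spectrum criteria constrain restricted architectures, such as RBMs of bounded connectivity [7]. On the positive side, Lu, Gao and Duan [8] represented the double semion and other twisted gauge theories exactly, with no restriction on range.

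The closest earlier results concern intrinsic sign problems. Hastings [9] ruled out stoquastic commuting Hamiltonians with local topological order in the circuit class of the double semion. He conjectured that such Hamiltonians realize only gauge theories, and he suggested classifying the topological order of coherent Gibbs states. Later criteria use topological spins and Gauss sums [10]. These works exclude exact realizations and do not give an approximation rate. Quantitative energy and overlap bounds are known for circuits acting on product states [11], but RBM states can already be long-range entangled.

In this paper we find the approximation rate for every Levin–Wen model [12] whose anyons differ from those of an untwisted gauge theory. These models are gapped, and their ground states are tensor networks of constant bond dimension [13]. We prove that the best energy density error at range $R$ is of order $R^{-2}$, even after an optimal unitary of range $R$. Constant fidelity needs a range proportional to the system size. The hypothesis on the anyons cannot be weakened, because every untwisted gauge theory has an exact short-range RBM.

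The main step is to show that a cell of side proportional to $R$ contains an excitation with probability at least $\epsilon$, where $\epsilon$ is *independent of $R$ and of the local dimension*. An exact no-go theorem would not give this uniformity. We obtain it by taking entrywise absolute values of anyon states, an operation that is stable in any dimension.

## II. NEURAL-NETWORK STATES AND STRING-NET MODELS: CONCEPTS AND NOTATIONS

We work on an $L\times L$ honeycomb torus with any finite number of qubits per site. An RBM state has amplitudes
$$
\phi(\sigma)\propto e^{\sum_i a_i\sigma_i}\prod_j 2\cosh\vartheta_j(\sigma),\qquad \vartheta_j=b_j+\sum_iW_{ji}\sigma_i ,
$$
with complex parameters. It has *range $R$* if the weights of each hidden neuron are supported in a ball of radius $R\ge1$.

More generally, call a state *$R$-local* if $\phi=\prod_jf_j$, where each $f_j$ is any complex function of the spins in such a ball. Our lower bound uses only this property. It therefore covers every network whose log-amplitude is a sum of terms with receptive radius $R$.

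For a region $\Lambda$, let $\tau$ run over the configurations of the surrounding collar of width $2R$. An $R$-local state factorizes as
$$
\phi=\sum_\tau\phi_\tau\otimes|\tau\rangle\otimes\chi_\tau , \tag{1}
$$
with unit vectors $\phi_\tau$ on $\Lambda$. A unitary has *range $R$* if conjugation by it or its inverse enlarges supports by at most $R$.

Let $H=\sum_i(1-P_i)$ be the Levin–Wen Hamiltonian of a unitary fusion category $\mathcal C$. The terms $P_i$ are commuting projectors, and they include on-site terms that pin all ancillas. Write $\Pi$ for the product of all terms and $\Pi_\Lambda$ for the product of those supported in $\Lambda$.

The anyons are the simple objects of the unitary modular category $\mathcal B=Z(\mathcal C)$. We write $d_X$ for quantum dimensions, $\theta_X$ for twists, and $\mathrm{cup}_X:1\to X\otimes\bar X$ for the standard coevaluation, which has squared norm $d_X$. Call the model *untwisted* if $\mathcal B$ is braided equivalent to $Z(\mathrm{Vec}_G)$ for some finite group $G$.

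We use three standard properties of these models. Enlargements and separations in them are by a fixed number of lattice spacings.

**(A)** If $W$ is supported in a square and $\Lambda$ is the enlarged square, then $\Pi_\Lambda W\Pi_\Lambda\propto\Pi_\Lambda$ [14].

For the other two, let $Q$ be a square and $\psi=\Pi_Q\psi$ a unit vector. Inside a smaller concentric square $Q^0$, take separated disks $D_1,D_2,\dots$ along a horizontal line. For a finite index set $I$, let $K(I)$ consist of the vectors $W\psi$, with $W$ supported in $Q^0$, that satisfy all terms in $Q$ except those in the disks indexed by $I$.

**(B)** Each disk determines an object $O_p\in\mathcal B$ that contains every anyon, and unitarily
$$
K(I)\cong\mathrm{Hom}(1,O_I),\qquad O_I=\bigotimes_{p\in I}O_p .
$$
Enlarging a disk corresponds to embedding its object isometrically in the larger one.

**(C)** Join the disks of $I$ by a comb running above the line, or by one running below it. For either comb, each unit vector of $K(I)$ equals $W\psi$ for a unitary $W$ on the enlarged comb. Suppose $I\cap J=\emptyset$, that $\xi=W\psi\in K(I)$ is created from above, and that $\eta=W'\psi\in K(J)$ is created from below. Then
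$$
\xi\star\eta:=WW'\psi=\beta_{I,J}(\xi\otimes\eta),
$$
where $\beta_{I,J}:O_I\otimes O_J\to O_{I\cup J}$ sorts the strands by passing those of $I$ over those of $J$.

Properties (B) and (C) are the skein description of string-net states on a punctured disk [15]. The unitaries in (C) exist because the total charge is trivial, so the reduced state outside the comb is that of $\psi$.

## III. LOWER BOUND FOR SHORT-RANGE NEURAL-NETWORK STATES

*Theorem 1.*—Suppose that the model is not untwisted. There are constants $\epsilon,\kappa>0$, depending only on $\mathcal C$, such that every normalized $R$-local state $\phi$ and every unitary $U$ of range $R$ satisfy
$$
\langle U\phi|H|U\phi\rangle\ge\epsilon m,\qquad \|\Pi U\phi\|^2\le(1-\epsilon)^m,\qquad m=\Big\lfloor\frac{L}{\kappa R}\Big\rfloor^2 . \tag{2}
$$

The theorem follows from a statement about one cell, proved in Sec. IV.

*Proposition 1.*—Under the same hypothesis there are $\epsilon,\kappa_0>0$, depending only on $\mathcal C$, such that $\|\Pi_QU\phi\|^2\le1-\epsilon$ for all such $\phi$ and $U$ and every contractible square $Q$ of side at least $\kappa_0R$.

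*Proof of Theorem 1.* For a suitable $\kappa$ we can place $m$ such squares so that their $R$-neighborhoods, the cells, are more than $2R$ apart. Each projector $U^\dagger\Pi_QU$ is supported in its cell.

Measure all spins outside the cells. This commutes with the projectors. Each resulting state is $R$-local, since fixing a spin multiplies $\phi$ by a one-spin function. It is also a product over cells, since no factor meets two of them. By Proposition 1, the product of the $m$ projectors has expectation at most $(1-\epsilon)^m$ for every outcome. Now use $\Pi\le\prod_Q\Pi_Q$ and $H\ge\sum_Q(1-\Pi_Q)$. ∎

*Corollary.*—Suppose that the model is not untwisted, and that $H'$ is joined to $H$ by a smooth, uniformly gapped path of bounded finite-range Hamiltonians. If $R=o(L)$, the maximal fidelity of an $R$-range RBM state with the ground space of $H'$ tends to zero.

*Proof.* Quasi-adiabatic continuation relates the two ground spaces by a unit-time evolution whose interactions decay faster than any power [16]. Truncate the interactions at distance $L^{1/10}$ and apply the block decomposition of Ref. [17]. This gives a unitary of range $o(L)$ with norm error $o(1)$, to which Theorem 1 applies. ∎

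## IV. PROOF OF THE SINGLE-CELL BOUND

Assume that the conclusion of Proposition 1 fails. We will show that the model is untwisted.

For each $n$ there is a counterexample with $\|\Pi_QU\phi\|^2\ge1-2^{-n}$, in which the side of $Q$ is as large a multiple of $R$ as we wish. Throughout, $|\cdot|$ denotes the entrywise absolute value.

The phases of the factors $f_j$ form a diagonal unitary of range $2R$. Absorb it into $U$, so that all factors in Eq. (1) are non-negative, and conjugate the terms of $H$ by $U$. Take a large constant multiple of $R$ as the unit of length, so that all ranges and margins above are at most one.

Put $\psi=\Pi_Q\phi/\|\Pi_Q\phi\|$. Then $\psi\approx\phi$, where $\approx$ denotes an error exponentially small in $n$. Take $Q$ of side $6n^2$ about the origin, and center disks of radius $k$ at the points $(pn,0)$ with $1\le p\le n$. Denote the spaces in (B) by $K_n^k(I)$.

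### A. Absolute values of anyon states

*Lemma 1.*—Fix $k$ and disjoint sets $I,J$. Let $\xi\in K_n^k(I)$ and $\eta\in K_n^k(J)$ be unit vectors. Then $|\xi|$ is exponentially close to $K_n^{k+20}(I)$, and likewise for $\eta$. Replacing the absolute values by these nearby vectors, we have $|\xi\star\eta|\approx|\xi|\star|\eta|$.

*Proof.* Let $\Lambda\subset Q^0$ be a square of side 3 at distance more than 5 from the disks. In Eq. (1), call $\tau$ good if $\|(1-\Pi_\Lambda)\phi_\tau\|^2\le2^{-n/2}$, and define
$$
E=\sum_{\tau\ \mathrm{good}}|\phi_\tau\rangle\langle\phi_\tau|\otimes|\tau\rangle\langle\tau| .
$$
This projector has non-negative entries, and $\|(1-\Pi_\Lambda)E\|\le2^{-n/4}$. Markov's inequality gives $E\phi\approx\phi$. By (A),
$$
\langle|\xi|,E|\xi|\rangle\ge\langle\xi,E\xi\rangle=\langle\psi,E\psi\rangle\approx1 .
$$
Hence $\Pi_\Lambda|\xi|\approx|\xi|$.

Next write $\xi=W\psi$ as in (C), and apply Eq. (1) to the support of $W$. Let $W^\#$ act, for collar configuration $\tau$, as the rank-one map $\phi_\tau\mapsto|W\phi_\tau|$. It is a contraction, and
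$$
|\xi|\approx|W\phi|=W^\#\phi\approx W^\#\psi .
$$
Multiply $W^\#\psi$ by all terms that meet the support of $W^\#$ and are not in the disks of radius $k+20$. The result lies in $K_n^{k+20}(I)$. Polynomially many squares $\Lambda$ cover these terms, so the change is exponentially small.

Finally, create $\xi$ from above and $\eta=W'\psi$ from below. Factorizing around both combs gives $|WW'\phi|=W^\#W'^\#\phi$. Let $V\psi\approx|\xi|$ and $V'\psi\approx|\eta|$, with unitaries on the upper and lower combs. Operators on different combs commute, so
$$
W^\#W'^\#\psi\approx V'W^\#\psi\approx V'V\psi . \qquad ∎
$$

We now let $n\to\infty$ along a nonprincipal ultrafilter. Bounded sequences of state vectors, modulo those tending to zero, form a space $L^2(\Omega)$ whose absolute value is computed termwise [18]. From now on, $K(I)$ is the closure of the set of bounded sequences in $K_n^k(I)$, where $k$ is arbitrary but independent of $n$.

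Define morphisms involving the objects $O_p$, $p\in\mathbb N$, in the same way. All identities of the graphical calculus then hold termwise, and $K(I)=\mathrm{Hom}(1,O_I)$. The Hilbert spaces $\mathrm{Hom}(a,O_I)$ may be infinite-dimensional. The norm of an endomorphism of $O_I$ is the largest norm of its actions on these spaces.

By Lemma 1,
$$
\xi\in K(I)\ \Rightarrow\ |\xi|\in K(I),\qquad |\xi\star\eta|=|\xi|\star|\eta| . \tag{3}
$$
Differentiating $\big||\xi|+s\xi\big|$ at $s=0$ shows that $K(I)$ also contains $\mathrm{Re}\,\xi$. Thus $K(I)$ is a closed sublattice, so it is itself an $L^2$ space, spanned by its non-negative vectors. The product $\star$ is associative and multiplies inner products. By naturality of the braiding, a vector at a single position commutes with every other vector under $\star$.

### B. Moving anyons without signs

A morphism $t:O_I\to O_{I'}$ acts in the presence of spectators $J$ in two ways, passing over them or under them:
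$$
t^\uparrow=\beta_{I',J}(t\otimes1)\beta_{I,J}^\dagger,\qquad t^\downarrow=\beta_{J,I'}(1\otimes t)\beta_{J,I}^\dagger .
$$
Call $t$ *sign-free* if there is a finite set $F$, its *workspace*, such that both maps preserve non-negativity for every $J$ disjoint from $F\cup I\cup I'$. This property is preserved by composition, by adjoints, and by norm limits with a common workspace.

Let $q$ lie to the right of $I$ and to the left of $I'$. Vectors $\eta\in K(I\cup\{q\})$ and $\eta'\in K(\{q\}\cup I')$ define a *zigzag*
$$
t=(\eta^\dagger\otimes1)(1\otimes\eta'):O_I\to O_{I'} .
$$
Then $t^\uparrow=(\eta\star\cdot)^\dagger(\eta'\star\cdot)$, and $t^\downarrow$ is the same with right multiplications.

By Eq. (3), the zigzag $\tilde t$ of $|\eta|$ and $|\eta'|$ is sign-free with workspace $\{q\}$. It *majorizes* $t$: we have $|t^\uparrow\xi|\le\tilde t^\uparrow|\xi|$, and likewise for $t^\downarrow$. Every zigzag is a linear combination of sign-free ones. Zigzags are also compact, since at finite $n$ their Hilbert–Schmidt norm is at most $\|\eta\|\|\eta'\|$.

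Let $u:a\to O_I$ and $u':a\to O_{I'}$ be isometries from an anyon $a$. For $I<q<I'$, the morphism $u'u^\dagger$ is the zigzag of two embedded cups, each of norm $\sqrt{d_a}$. For general $I$ and $I'$, go far to the right and come back. This shows:

**(M)** The morphism $u'u^\dagger$ is a linear combination of sign-free morphisms and has a sign-free majorant of norm at most $d_a^2$. The workspaces can be placed beyond any given position.

### C. Neutral anyons

For disjoint nonempty $I,J$, let $N(I,J)$ be the closure of the set of $\xi\in K(I\cup J)$ with $|\xi|\le\alpha\star\alpha'$ for some non-negative $\alpha\in K(I)$ and $\alpha'\in K(J)$. This is a closed order ideal. Its orthogonal complement therefore consists of the vectors whose support is disjoint from that of every vector in $N(I,J)$.

Isometries $u:a\to O_I$ and $v:\bar a\to O_J$ define a *pair vector* of type $a$,
$$
[u,v]=d_a^{-1/2}\beta_{I,J}(u\otimes v)\,\mathrm{cup}_a .
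$$

*Lemma 2.*—

(i) For each anyon $a$, either all pair vectors of type $a$ lie in their spaces $N(I,J)$, or all are orthogonal to them. In the first case we call $a$ *neutral*.

(ii) The neutral anyons span a braided fusion subcategory $\mathcal E\cong\mathrm{Rep}(G_0)$, for a finite group $G_0$.

(iii) If pair vectors of types $a$ and $b$ in $K(\{1,2\})$ have overlapping supports, then $a\subset b\otimes c$ for some neutral $c$.

*Proof.* (i) A sign-free $t^\uparrow$ maps $\alpha\star\alpha'$ to $(t\alpha)\star\alpha'$. It therefore maps $N(I,J)$ into $N(I',J)$, and its adjoint maps $N(I',J)$ into $N(I,J)$. So it intertwines the orthogonal projections onto these spaces. By (M), the same holds for $(u'u^\dagger)^\uparrow$, and symmetrically for $(v'v^\dagger)^\downarrow$.

The product $(uu^\dagger)^\uparrow(vv^\dagger)^\downarrow$ is the projection onto $[u,v]$. Hence $[u,v]$ lies in $N$ or in $N^\perp$. These moves connect any two pair vectors of the same type, passing through distant positions if necessary.

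(ii) Take neutral pair vectors of type $a$ at positions $(1,4)$ and of type $b$ at $(2,3)$. Their product is a limit of vectors dominated by products of four one-position vectors, so it lies in $N(\{1,2\},\{3,4\})$. It has nonzero overlap with a pair vector of each type $c\subset a\otimes b$. The neutral anyons, which include $1$, are thus closed under fusion. Since there are finitely many anyons, they span a fusion subcategory.

We claim that $\theta_a=1$ for neutral $a$. Fix embeddings of $a$ at positions $1,2$ and of $\bar a$ at positions $3,\dots,\ell+2$. Let $\xi_{pq}$ be the resulting pair vectors. For $q<q'$, the overlap of the nested product $\xi_{1q'}\star\xi_{2q}$ with a crossed product is a single loop with one crossing. The two crossed products, $\xi_{1q}\star\xi_{2q'}$ and $\xi_{2q'}\star\xi_{1q}$, give the two values $\theta_a^{\pm1}/d_a$.

Fix $\nu>0$. Approximate $\xi_{13}$ within $\nu$ by a vector dominated by a product, and transport it using (M). We obtain vectors $\zeta_{pq}$ with
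$$
\|\zeta_{pq}-\xi_{pq}\|\le\nu,\qquad|\zeta_{pq}|\le C\,\alpha_p\star\alpha_q .
$$
Here the $\alpha_s\ge0$ are unit vectors at single positions, and $C$ does not depend on $\ell$.

Let $\Psi$ be the product of all the $\alpha_s$, and regard $\Psi^2$ as a probability density. Multiplying $\zeta_{pq}$ by the remaining $\alpha_s$ gives $f_{pq}\Psi$, for a function with $|f_{pq}|\le C$.

Multiplying $\zeta_{1q}$ and $\zeta_{2q'}$, *in either order*, and then the remaining $\alpha_s$, gives $f_{1q}f_{2q'}\Psi$. To see this, split $\alpha_1\star\alpha_q$ and $\alpha_2\star\alpha_{q'}$ into pieces with disjoint supports. The products of the pieces are non-negative and mutually orthogonal, so their supports are disjoint. This proves the formula for step functions, and it follows in general by approximation.

Put $g_q=f_{1q}\bar f_{2q}$. For $q<q'$ and both signs, we have shown that
$$
\mathbb E[g_q\bar g_{q'}]=\theta_a^{\pm1}/d_a+O(\nu).
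$$
Letting $\nu\to0$ shows that $\theta_a$ is real. Moreover,
$$
0\le\mathbb E\Big|\sum_qg_q\Big|^2\le\ell C^4+\ell(\ell-1)\big(\theta_a/d_a+O(\nu)\big).
$$
Letting $\ell\to\infty$ and then $\nu\to0$ gives $\theta_a=1$. A unitary braided fusion category with trivial twists is symmetric and contains no fermions. By Deligne's theorem it is $\mathrm{Rep}(G_0)$ [19].

(iii) Call the two vectors $\xi_{12}$ and $\xi'_{12}$. Let $\zeta\ne0$ be the restriction of $\xi_{12}$ to the support of $\xi'_{12}$. Embed $a$ at position 3 and $\bar a$ at position 4. Keeping the embeddings used in $\xi_{12}$, form the pair vectors $\xi_{34},\xi_{23},\xi_{14}$. Straightening the diagram gives
$$
|\langle\xi_{23}\star\xi_{14},\ \zeta\star\xi_{34}\rangle|=d_a^{-1}\langle\xi_{12},\zeta\rangle>0 .
$$
So $\zeta\star\xi_{34}$ is not orthogonal to $N(\{2,3\},\{1,4\})$. By Eq. (3), its support lies in that of $\xi'_{12}\star\xi_{34}$, which therefore is not orthogonal to this space either. The latter vector is a combination of pair vectors of types $c\subset\bar b\otimes a$. One such $c$ must be neutral. ∎

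### D. Finite objects with sign-free motion

We next extract finite objects that can be moved coherently between positions, in the spirit of the microscopic definition of anyon data [20].

*Lemma 3.*—For each anyon $a$ there are an object $V\in\mathcal B$, an integer $r^*$, and isometries $u_p:V\to O_p$ and $v_p:\bar V\to O_p$ for all $p>r^*$, such that:

(i) $a\subset V\otimes c$ for some neutral $c$;

(ii) all $u_pu_{p'}^\dagger$ and $v_pv_{p'}^\dagger$ are sign-free with workspace $\{1,\dots,r^*\}$;

(iii) $(u_p\otimes v_{p'})\,\mathrm{cup}_V\ge0$ for $p<p'$.

*Proof.* Take a nonzero zigzag $t:O_1\to O_3$ whose first vector $\eta\in K(\{1,2\})$ is a pair vector of type $a$. Its majorant $\tilde t$ is nonzero and compact. The top spectral projection of $\tilde t^\dagger\tilde t$ has finite rank. It is sign-free, being the norm limit of normalized powers.

Among the nonzero sign-free projections below it, choose one of least rank. Write it as $\pi=\iota\iota^\dagger$, with $\iota:V\to O_1$ an isometry. Taking the top spectral projection again shows that
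$$
s\text{ sign-free and }s=s\pi\quad\Rightarrow\quad s^\dagger s\propto\pi . \tag{4}
$$
No anyon $b\subset V$ is annihilated by $\tilde t$, so $|\eta|$ has nonzero overlap with a pair vector of type $b$. Lemma 2(iii) gives (i).

Let $r>1$ lie beyond the workspace of $\pi$. For each $p>r$, some sign-free zigzag $t_p:O_1\to O_p$ through $r$ has $t_p\pi\neq0$. By Eq. (4), a positive multiple $u_p$ of $t_p\iota$ is an isometry. The morphism $u_p\iota^\dagger$ is sign-free with workspace in $\{1,\dots,r\}$, and hence so is $u_pu_{p'}^\dagger$.

Applying $\pi$ to a suitable non-negative vector of $K(\{1,p\})$ gives
$$
0\ne\eta_p=(\iota\otimes v_p)\,\mathrm{cup}_V\ge0
$$
for some morphism $v_p$. Let $\eta_p'\ge0$ be its image under $(u_{p+1}\iota^\dagger)^\uparrow$. The zigzag of $\eta_p$ and $\eta'_p$ is
$$
u_{p+1}\,\theta_V^{\pm1}(v_p^\dagger v_p)^T\iota^\dagger ,
$$
where $T$ is the categorical transpose and the sign is fixed by the crossing convention. By Eq. (4), $v_p^\dagger v_p$ is a scalar, so we may normalize $v_p$ to be an isometry. Moving the copy of $V$ in $\eta_{p'}$ from position 1 to position $p<p'$ proves (iii).

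Set $r^*=r+2$. For $p>r^*$, the zigzag of $\eta'_{r+1}$ and $(u_{r+2}\otimes v_p)\,\mathrm{cup}_V$ is the sign-free morphism $v_p\theta_{\bar V}^{\pm1}v_{r+1}^\dagger$, with a sign independent of $p$. Composing it with the adjoint of the one for $p'$ gives $v_pv_{p'}^\dagger$. ∎

Choose such an object $V_a$ for every anyon $a$, with a common $r^*$. A *word* is a tensor product of the letters $V_a$ and $\bar V_a$.

*Lemma 4.*—Each morphism space between words has a basis, orthogonal for $\mathrm{tr}(f^\dagger g)$, with the following properties. The cones spanned by these bases with non-negative coefficients are closed under composition, tensor product and adjoint. They contain the identities, braidings, twists and cups.

*Proof.* Place the letters of a word $Y$ at increasing positions $I$ beyond $r^*$. This embeds $\mathrm{Hom}(1,Y)$ in $K(I)$ as the range of an orthogonal projection $P$ that preserves non-negativity. If $P\xi=\xi$, then $|\xi|\le P|\xi|$, with equality because $P$ is a contraction. The range is therefore a finite-dimensional sublattice. Its non-negative cone is generated by an orthogonal basis, and so is self-dual.

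By Lemma 3(ii), letters can hop to empty positions. The cone is thus independent of $I$. Hopping over or under a neighbor shows that braidings and their inverses preserve the cones.

Inserting $\mathrm{cup}_{V_a}$ preserves the cones by Lemma 3(iii) and Eq. (3), and its adjoint does so by self-duality. Closing a crossing with this cup and its adjoint gives $\theta_{V_a}^{\pm1}$. The opposite cup differs by a crossing and a twist. Hence all cups and their adjoints preserve the cones.

Define the cone of $\mathrm{Hom}(Y,Y')$ by bending it into $\mathrm{Hom}(1,Y'\otimes\bar Y)$. Compositions and tensor products are built from $\star$ and the operations above. Finally, if $f$ is in a cone, then $\langle f^\dagger,g\rangle=\mathrm{tr}(fg)\ge0$ for every $g$ in the cone of the reverse morphism space. Self-duality puts $f^\dagger$ in that cone. ∎

### E. Orbits and the gauge group

We now call the elements of these cones sign-free, and the basis elements *atoms*, disregarding positive scalar factors. Write $f\preceq g$ when $g-f$ is sign-free. The next argument treats words as if they were permutation representations. For symmetric categories, a related viewpoint appears in Ref. [21].

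Expand the identity of a word into distinct atoms, $\mathrm{id}=\sum_ie_i$. Both $e_ie_j\preceq e_i$ and $e_ie_j\preceq e_j$ hold, so $e_ie_j=0$ for $i\ne j$. The adjoint permutes the $e_i$, and $e_i^\dagger e_i\ne0$. Hence the $e_i$ are mutually orthogonal projections. We call their ranges *orbits*, and we write $e_X$ for the projection onto an orbit $X$.

Morphism spaces between orbits are spanned by atoms, because $e_{X'}he_X\preceq h$ for sign-free $h$. Duals of orbits are orbits, and tensor products of orbits are sums of orbits.

An orbit $X$ has at most one atom $1\to X$. Indeed, two orthogonal atoms $f,g$ would give orthogonal sign-free elements $ff^\dagger$ and $gg^\dagger$, both containing the atom $\mathrm{id}_X$. If $X$ has such an atom, we call $X$ *unital* and write $f_X$ for the atom normalized to unit length. Taking traces gives
$$
\mathrm{id}_X\preceq d_X\,f_Xf_X^\dagger . \tag{5}
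$$

*Lemma 5.*—There is a unital orbit $A$ that is a connected, commutative, separable algebra. For every word $Y$, the orbits of $A\otimes Y$ are invertible $A$-modules. These modules span a tensor subcategory of the module category $\mathcal B_A$ that is equivalent to $\mathrm{Vec}_G$, for a finite group $G$.

*Proof. Step 1: a largest orbit.* Let $X,X'$ be unital, and let $Z\subset X\otimes X'$ be an orbit. By Eq. (5), $e_Z(f_X\otimes f_{X'})\ne0$, so $Z$ is unital. The map
$$
p_1=(1\otimes f_{X'}^\dagger)e_Z:Z\to X
$$
is nonzero, and $p_1p_1^\dagger\preceq\mathrm{id}_X$. Thus $p_1p_1^\dagger$ is a positive scalar, and $d_Z\ge d_X$.

It follows that $X\otimes\bar X$ has at most $d_X$ orbits, so $\dim\mathrm{End}X\le d_X$. By Cauchy–Schwarz, $d_X^2\le\dim\mathrm{End}X\cdot\sum_ad_a^2$. Hence $d_X\le\sum_ad_a^2$. Only finitely many dimensions lie below this bound, so there is a unital orbit $A$ of largest dimension $d$. Put $f=f_A$.

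*Step 2: every orbit $Z$ has $d_Z\le d$.* The atom $\mathrm{cup}_Z$ lies in a single orbit $\Delta_Z\subset Z\otimes\bar Z$, which is unital. The identity and $\mathrm{cup}_Z\mathrm{cup}_Z^\dagger$ share exactly one atom, $e_{\Delta_Z}$, with coefficients $1$ and $d_Z/d_{\Delta_Z}$.

A quarter rotation maps atoms to atoms. It sends these two elements to $\mathrm{cup}_{\bar Z}\mathrm{cup}_{\bar Z}^\dagger$ and the identity, respectively. Comparing coefficients gives $d_Z^2=d_{\Delta_Z}d_{\Delta_{\bar Z}}\le d^2$.

*Step 3: the algebra.* By Step 1, each of $A\otimes A$ and $A\otimes\bar A$ consists of exactly $d$ unital orbits of dimension $d$. In particular, $\mathrm{End}A$ has $d$ atoms. All of them occur in $ff^\dagger$, because Eq. (5) gives $h\preceq d^2(f^\dagger hf)ff^\dagger$ for sign-free $h$.

For an orbit $Z\subset A\otimes A$, both $p_1$ and $p_2=(f^\dagger\otimes1)e_Z$ are positive multiples of sign-free unitaries. Hence $p_2p_1^\dagger$ is an atom. Since $\sum_Zp_2p_1^\dagger=ff^\dagger$, this matches the orbits bijectively with the atoms.

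Let $\Delta$ be the orbit matched with the identity, and let $\delta=p_1^{-1}:A\to\Delta\subset A\otimes A$. Then
$$
(1\otimes f^\dagger)\delta=(f^\dagger\otimes1)\delta=\mathrm{id}_A ,
$$
where the scalar in the second equality is fixed by applying $f^\dagger$. The braiding permutes orbits and exchanges $p_1$ with $p_2$. It therefore fixes $\Delta$, and it fixes $\delta$.

Let $Z\subset A\otimes Y$ be an orbit, where $Y$ is a word or an orbit. The projections $e_\Delta\otimes1$ and $1\otimes e_Z$ commute, since both are sums of orbit projections. Thus $(1\otimes e_Z)(\delta\otimes1)=(\delta\otimes1)h$ for some $h$. Applying $f^\dagger$ to the first factor identifies $h$:
$$
(1\otimes e_Z)(\delta\otimes1)=(\delta\otimes1)e_Z . \tag{6}
$$
For $Z=\Delta$, this shows that $(\delta\otimes1)\delta=(1\otimes\delta)h'$ for some $h'$. Applying $f^\dagger$ to the last factor gives $h'=\delta$. So $\mu=\delta^\dagger$ makes $A$ a connected commutative algebra with unit $f$.

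The adjoint of Eq. (6) says that every $e_Z$ is a module map. In particular, $\delta\propto e_\Delta(1\otimes f)$ is a left module map, and by symmetry it is a right module map. Since $\mu\delta$ is a positive scalar, $A$ is separable.

*Step 4: the group.* The category $\mathcal B_A$ is now a fusion category, in which a module $Z$ has dimension $d_Z/d$ [22,23]. By Step 2, each orbit of $A\otimes Y$ has dimension at most one there, so it is invertible. The isomorphism classes of these orbits form a finite group $G$, because
$$
(A\otimes Y)\otimes_A(A\otimes Y')=A\otimes Y\otimes Y' .
$$

Every map between these free modules has the form $(\mu\otimes1)(1\otimes h)$. Such maps are therefore spanned by sign-free ones. Their compositions and tensor products over $A$ involve only $\mu$ and braidings, and so preserve sign-freeness.

Choose orbits $Z_g$ representing $G$. Each one-dimensional space $\mathrm{Hom}_A(Z_g\otimes_AZ_h,Z_{gh})$ then has a sign-free generator. In these generators the associator is a ratio of two nonzero sign-free maps, so it is a positive real 3-cocycle. It is a coboundary because $H^3(G,\mathbb R)=0$. ∎

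### F. Identification of the anyons

We first show that an orbit $X$ is unital exactly when it belongs to $\mathcal E$. Embed $X$ at positions $I$ and $\bar X$ at positions $J$ to their right. Then $\mathrm{cup}_X$ is a non-negative vector. It is an orthogonal sum of multiples of pair vectors, one for each simple summand of $X$.

If $X$ is unital, Eq. (5) bounds this vector by $d_Xf_X\star f_{\bar X}$, so all the summands are neutral. Conversely, if they are all neutral, the vector lies in $N(I,J)$. It then has nonzero overlap with some $\alpha\star\alpha'$, which forces $\mathrm{Hom}(1,X)\ne0$.

Thus $A$ is a connected commutative separable algebra in $\mathrm{Rep}(G_0)$, that is, the algebra of functions on a transitive $G_0$-set. It embeds in the regular algebra $\hat A=\mathrm{Fun}(G_0)$. Consider the tensor functor
$$
\Phi=\hat A\otimes_A(\cdot):\ \mathrm{Vec}_G\subset\mathcal B_A\longrightarrow\mathcal B_{\hat A}.
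$$

This functor reaches every simple object. Indeed, each simple module is a summand of some $\hat A\otimes a$. We have $a\subset V_a\otimes c$ with $c$ neutral, and $\hat A\otimes c$ is a multiple of $\hat A$. So the module is a summand of $\hat A\otimes V_a$, which is a sum of objects $\Phi(Z_g)$.

The functor is also injective on $G$. If $\Phi(Z_g)\cong\hat A$, then $Z_g\subset\Phi(Z_g)$ belongs to $\mathcal E$ and is unital. This gives a nonzero module map $A\to Z_g$, so $g=1$. Therefore $\mathcal B_{\hat A}\cong\mathrm{Vec}_G$.

We finish with two standard results on connected commutative separable algebras with trivial twist. The local modules form a modular category $\mathcal B^0_{\hat A}$, with twists inherited from $\mathcal B$ [22]. There is also a braided equivalence [23]
$$
Z(\mathcal B_{\hat A})\cong\mathcal B\boxtimes(\mathcal B^0_{\hat A})^{\mathrm{rev}} .
$$
If $\Phi(Z_g)$ is local, its twist is a phase. This twist restricts to the sign-free morphism $\theta_{Z_g}$, so the phase is 1. A modular category with only trivial twists is trivial. Hence $\mathcal B\cong Z(\mathrm{Vec}_G)$, and the model is untwisted. This proves Proposition 1. ∎

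## V. MATCHING CONSTRUCTIONS AND LONG-RANGE NEURONS

### A. Sharpness of the bound

We first check that every $R$-local state is exactly an $R$-range RBM state. Related constructions appear in Ref. [8].

Write the spins in one ball as bits $x$, and choose nonzero $w_i$ such that the products $w^x=\prod_iw_i^{x_i}$ are distinct. Up to visible biases and a constant, a hidden neuron contributes a factor $1+zw^x$. The choice $z=-1/w^{x_0}$ produces a zero at $x_0$ alone. It remains to represent a nowhere vanishing function.

Identify $x$ with its support, and write such a function as $g(x)=\prod_{T\subset x}g_T$. A neuron attached to a set $T$ with $|T|\ge2$ affects only the coefficients indexed by subsets of $T$. Its top coefficient is
$$
\prod_{x\subset T}(1+zw^x)^{(-1)^{|T|-|x|}} .
$$
This is a nonconstant rational function of $z$ that equals 1 at $0$ and at $\infty$, so it takes every nonzero value. We can therefore match the $g_T$ in decreasing order of $|T|$, and finish with visible biases.

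*Theorem 2.*—For every $\mathcal C$ there is a constant $C$ such that, for $C\le R\le L$, some $R$-range RBM state $\phi$ and some unitary $U$ of range $R$ satisfy
$$
\langle U\phi|H|U\phi\rangle\le CL^2/R^2,\qquad\|\Pi U\phi\|^2\ge e^{-CL^2/R^2}.
$$
For $\mathcal C=\mathrm{Vec}_G^\omega$, in the standard basis, one can take $U=1$. For $\mathcal C=\mathrm{Vec}_G$, a ground state is an RBM state of constant range.

*Proof.* We remove a sparse set of terms, as in Ref. [24], and prepare the remainder sequentially, as in Ref. [25]. The plaquette terms are $B_p=\mathcal D^{-2}\sum_sd_sB_p^s$, where $B_p^s$ inserts a loop of type $s\in\mathcal C$ and $\mathcal D^2=\sum_sd_s^2$.

Choose a set $S$ of $O(L^2/R^2)$ plaquettes that comes within a small constant times $R$ of every plaquette. Let $|\emptyset\rangle$ be the empty configuration, and put
$$
\chi=\prod_{p\notin S}(\mathcal DB_p)\,|\emptyset\rangle .
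$$
Give each $p\notin S$ a parent plaquette one step closer to $S$, and apply the factors in decreasing order of distance from $S$. When $B_p$ acts, the edge shared with the parent is still empty. On states that satisfy the vertex terms and have this edge empty, $\mathcal DB_p$ is an isometry, since only $s=1$ leaves the edge empty. It thus extends to a local unitary. Hence $\chi$ is a unit vector, obtained from a product state by a unitary of range $R$.

Only the terms $B_p$ with $p\in S$ can be violated, so the energy is at most $|S|$. For the fidelity, expand $\langle\emptyset|\prod_pB_p|\emptyset\rangle$ over all plaquettes. A term survives only if all its loops have the same type $s$. Apart from the powers of $\mathcal D$, it contributes $d_s$ raised to the Euler characteristic, which is zero on the torus. Thus $\|\Pi\chi\|^2\ge\mathcal D^{-2|S|}$.

For $\mathrm{Vec}_G^\omega$, the state $\chi$ is a sum over plaquette labels $h_p\in G$ with $h_p=1$ on $S$. The edge labels are $h_p^{-1}h_q$, and the phase is a product of local functions of $h$. Each $h_p$ is the product of the edge labels along the path of parents from $S$ to $p$. So both the phase and the constraints on the edge labels are $R$-local, and $\chi$ is itself an RBM state.

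For $\mathrm{Vec}_G$, the product of the vertex constraints is the wavefunction of a ground state. ∎

### B. The number of long-range neurons

The exponential form of Eq. (2) also constrains networks that are not short-range. Call a hidden neuron *$\lambda$-stable* if $|\cosh\vartheta(\sigma)|\ge\lambda\cosh\mathrm{Re}\,\vartheta(\sigma)$ for every $\sigma$. For example, real neurons are 1-stable.

*Theorem 3.*—Suppose that the model is not untwisted. Let $\phi$ be a normalized RBM state with any number of neurons of range $R$, and $M$ further $\lambda$-stable neurons of unrestricted range. Then for every $U$ of range $R$,
$$
\|\Pi U\phi\|^2\le(2/\lambda)^{2M}(1-\epsilon)^m ,
$$
with $\epsilon$ and $m$ as in Theorem 1. For the double semion, neurons of constant range together with $O(L^2)$ neurons that are $2^{-1/2}$-stable represent a ground state exactly.

At fixed $\lambda$ and large $L/R$, constant fidelity thus needs $M=\Omega(L^2/R^2)$. For the double semion at constant $R$, this order is optimal.

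*Proof.* Expand the $M$ long-range neurons to write $\phi=\sum_{h\in\{\pm1\}^M}\phi_h$. Each $\phi_h$ is an unnormalized $R$-range RBM state with shifted visible biases. Stability gives $|\phi_h|\le\lambda^{-M}|\phi|$ entrywise. Theorem 1 and the triangle inequality prove the bound.

The double semion has a ground state of constant modulus on all closed-loop configurations. Each such configuration arises uniquely from one of four reference configurations by flipping plaquettes other than a fixed one. The flip variables and the two homology bits are parities of edge variables.

Performing the flips in a fixed order writes the phase as a product of $O(L^2)$ factors, each depending on $O(1)$ of these parities. A Fourier expansion of the exponents then gives $O(L^2)$ factors
$$
e^{i\alpha P}=\cos\alpha+iP\sin\alpha ,
$$
where each $P=\pm1$ is a parity. Up to visible biases, each factor is a single neuron. It is $2^{-1/2}$-stable because $|\cos\alpha|+|\sin\alpha|\le\sqrt2$. The closed-loop constraints are local. ∎

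## VI. CONCLUSION AND OUTLOOK

Among string-net anyon theories, the exact short-range representation of the toric code extends to the untwisted gauge theories and to no others. For every other string-net model, the best RBM state of range $R$, followed by the best unitary of range $R$, has energy density error $\Theta(R^{-2})$ and fidelity $e^{-\Theta(L^2/R^2)}$ for $1\ll R\ll L$. Adding short-range hidden neurons cannot change these rates, although the same ground states are exact tensor networks of constant bond dimension.

Three questions remain open. Our limiting argument gives no numerical values for $\epsilon$ and $\kappa$. We do not know whether Theorem 3 holds for long-range neurons that come arbitrarily close to their zeros. Finally, the proof relies on commuting projectors, and so it does not treat chiral phases.
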